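# Truthful Polylogarithmic Approximation of Maximum Accessibility Cost on Arbitrary Networks with $(1+\varepsilon)k+\mathrm{polylog}$ Edges

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a facility accessibility improvement problem (FAIP), a planner adds $k$ edges to a network $G=(V,E)$ to bring $n$ clients closer to a facility that cannot be moved. When the clients' locations are private, the truthful algorithms proposed for general networks have no approximation guarantee. We give such a guarantee for the maximum accessibility cost on every connected, undirected, unweighted network, using randomization and some additional edges. Let $L=\Theta(\log(n|V|))$. For every $\varepsilon\in(0,1]$, our algorithm is truthful in expectation, runs in near-linear time, and never adds more than $(1+\varepsilon)k+O(L^5/\varepsilon^4)$ edges. Its expected maximum cost is $O(L^2/\varepsilon^2)$ times the optimum for $k$ edges. With $O(k+L^5)$ edges, the ratio improves to $O(L^{1+\gamma})$ for any fixed $\gamma>0$, which is close to the best possible. The algorithm uses no payments and does not restrict the clients' routes. It creates incentives through edges that are not incident to the facility, although an optimal solution never needs such edges.**

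***Index Terms*—network, mechanism design without money, approximation algorithms**

## I. Introduction

A hospital or a server that has already been built is hard to move, but the network around it can often be changed. Berman, Ingco, and Odoni [1], [2] studied how to modify a network so that clients reach such a facility more easily. In the basic *facility accessibility improvement problem (FAIP)*, we add $k$ edges to minimize the total or the maximum distance from the clients to the facility. The latter objective is the *maximum accessibility cost (MAC)*.

Thach, Wang, and Chan [3] gave a fast 2-approximation for MAC and introduced the strategic version of the problem, in which clients may misreport their locations. Their truthful algorithms either ignore the reports or connect randomly sampled clients to the facility, and they come with no approximation guarantee. They also argue that bounded ratios are impossible, by appeal to a theorem on deterministic facility location [4]. This leaves open whether truthfulness, scalability, and a good approximation can be obtained together on general networks, even with randomization and a larger budget.

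The difficulty is that a single client can determine the optimal MAC. An algorithm must therefore let one report change the distance scale at which everyone is served. The client who sends that report may prefer to hide, keep the finer scale, and use an edge built for a neighbor.

### A. Our Contributions

We show that the three goals are compatible if the algorithm may randomize and exceed the budget. All results concern MAC on connected, undirected, unweighted networks, and truthfulness is in expectation. Let $L=\Theta(\log(n|V|))$, where $n$ is the number of clients and $V$ is the node set.

1) For every $\varepsilon\in(0,1]$, we give a truthful near-linear-time algorithm that always adds at most $(1+\varepsilon)k+O(L^5/\varepsilon^4)$ edges. It has ratio $O(L^2/\varepsilon^2)$ against the optimum for $k$ edges (Theorem 2). Thus, once $k$ exceeds a polylogarithmic threshold, 1% more edges suffice on every network.

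2) We derive two consequences.
   - With $O(m(k+L^5))$ edges, for any integer $1\le m\le L$, the ratio is $O(L^{1+1/m})$ (Corollary 8). An elementary example shows that a ratio of $\Omega(L/\log L)$ is unavoidable with this many edges (Proposition 10).
   - With no additional edges, the ratio is $O(L^4)$ for most budgets. On every instance, this holds for 99% of the budgets in any range $[h,2h]$ above a polylogarithmic threshold (Corollary 9).

An optimal solution may be assumed to connect every new edge to the facility [3]. Our starting point is that the other edges are useful for incentives: they simulate *stations* with arbitrary tolls, paid in distance. For each distance scale, we draw random tolls independently of the reports. A scale that is in high demand receives a surcharge, but demand for a station never raises that station's own surcharge. Finally, the capacities of the scales are staggered so that, with high probability, a scale closes only after it has become useless to everyone.

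### B. Related Works

**Facility Accessibility Improvement Problems.** The optimization problem is studied in [2], [3] and, when every node is a client, in [5], [6]. Truthful algorithms with guarantees are known for a single shortcut or connection on a line [7], [8].

**Mechanism Design for Facility Location Problems.** Approximate mechanism design without money originates in [9]. For the maximum cost, ratio 2 is achievable for one facility on any network [10] and for any number of facilities on a line [11]. In general metric spaces, ratio $n$ is known for $n-1$ facilities [12]. For the total cost, constant ratios are known for two facilities in any metric space [13] and, recently, for three on a line [14], [15]. Ratio $4k$ is possible if clients can be forced to use particular facilities [16]. We know of no earlier truthful polylogarithmic approximation of the maximum cost for general $k$ on general networks with $O(k)+\mathrm{polylog}$ edges or facilities.

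**Techniques.** Our random tolls are a variant of the exponential shifts of Miller, Peng, and Xu [17]. Lemma 3 adapts a change-of-measure argument for stopping sets of Poisson processes [18]. Excluding a client's own demand from its price is in the spirit of the pivot rule [19]. Tolls paid in distance are a form of money burning [20], related to entrance fees [21] and to placing a facility outside the clients' space [22]. We first prove truthfulness with high probability, a notion from [23], and make it exact by mixing with a strictly truthful rule, as in [24].

### C. Outline

Section II defines the problem. Section III presents and analyzes the algorithm. Section IV studies the trade-off between the number of edges and the cost.

## II. Preliminaries: Notations and Problems

### A. Notations

Let $G=(V,E)$ be a simple, connected, undirected, unweighted network with $|V|\ge2$ and distance function $d$. The facility is at $s\in V$. Client $i\in N=\{1,\dots,n\}$ is at $x_i\in V$, and several clients may share a node. We write $\mathbf x=(x_1,\dots,x_n)$ for the profile and $X$ for its set of nodes. Let $a_+=\max\{a,0\}$ and
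$$L=\lceil 20\ln(n|V|)\rceil .$$
Running times count arithmetic operations and samples of real random variables at unit cost.

### B. Strategic FAIPs

For a set $E'$ of non-edges, let $d^{G+E'}$ be the distance after adding $E'$. The cost of client $i$ is $d^{G+E'}(x_i,s)$, and the MAC is the largest cost. Let $OPT_k$ be the minimum MAC over sets of at most $k$ edges. Either all clients are at $s$, in which case every solution has cost 0, or $1\le OPT_k<|V|$.

An algorithm knows $G$, $s$, and $k$, and maps a reported profile to a random set $E'$. It is *truthful* if no client can lower its expected cost by changing its own report, whatever the other reports are. It has *ratio* $\alpha$ if its expected MAC is at most $\alpha\cdot OPT_k$ on every profile. All our bounds on the number of added edges hold for every outcome of the random choices.

## III. A Scalable Truthful Algorithm for MAC

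We first show that one edge can act as a station with any positive toll.

**Lemma 1.** *Given nodes $v_1,\dots,v_m$ and tolls $t_1,\dots,t_m>0$, we can find in $O(m+|E|\log|V|)$ time a set $E'$ of at most $m$ new edges such that, for every $z\in V$,*
$$d^{G+E'}(z,s)=\min\Big\{d(z,s),\ \min_j\big(\lceil t_j\rceil+d(z,v_j)\big)\Big\}.$$

*Proof.* Let $f(z)$ be the right-hand side. It is a nonnegative integer, vanishes only at $s$, and changes by at most 1 along an edge of $G$. Call $v\ne s$ a *pit* if no neighbor of $v$ has value $f(v)-1$. Every pit is one of the $v_j$, because from any other node we can step toward the node that attains the minimum.

For each pit $v$, any path from $s$ to $v$ contains a node $u$ with $f(u)=f(v)-1$. Add an edge from $v$ to any node of this value. The edge is new because $v$ is a pit. In the resulting network, $f$ still changes by at most 1 along every edge, and every node other than $s$ has a neighbor of smaller value. Hence $f$ is the distance to $s$.

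One run of Dijkstra's algorithm computes $f$, and we store one node of each value. □

### A. The Algorithm

Given $\varepsilon\in(0,1]$, set
$$\eta=\frac{\varepsilon}{1000},\qquad B=\frac L\eta,\qquad \kappa=\max\Big\{k+1,\frac{L^5}{\eta^4}\Big\},\qquad K=\frac{\eta\kappa}{L}.$$
Let $\beta\in[1,B]$ be an offset, which equals 1 except in Corollary 8. For integers $\ell\ge0$, define
$$\tau_\ell=\beta B^\ell,\qquad T_\ell=3L\tau_\ell,\qquad \delta_\ell=\frac{T_{\ell+2}}{K},\qquad k_\ell=(1+9\eta)\kappa+400\ell K .$$
The algorithm uses the *levels* $\ell=0,\dots,L$. For these levels, the definitions give
$$\frac{\delta_\ell}{\tau_\ell}\le\frac{3\eta}{L},\qquad K\ge \frac{L^4}{\eta^3},\qquad k_\ell+2K\le2\kappa,\qquad \tau_{L-1}\ge|V|. \tag{1}$$

**Stations.** There is a station $(\ell,v)$ for every level $\ell$ and node $v$. Its *toll* is
$$t_{\ell,v}=\tau_\ell\,(2L+\ln W_{\ell,v}+U_{\ell,v}),$$
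where $W_{\ell,v}$ is exponential with rate 1, $U_{\ell,v}$ is uniform on $[0,1/3]$, and all these variables are independent. Its *base price* at node $z$ is
$$g_\ell(z,v)=t_{\ell,v}+d(z,v).$$

**Claims.** A node $z$ *claims* $v$ at level $\ell$ if
$$g_\ell(z,v)+\delta_\ell\le g_\ell(z,u)\quad\text{for all }u\ne v .$$
A node claims at most one station per level. Let $C_\ell$ be the set of nodes claimed at level $\ell$ by the reported locations. Level $\ell$ is *open* if $|C_\ell|\le k_\ell+K+2$, and *closed* otherwise. It is *free* if $|C_\ell|\le k_\ell$.

**Prices.** The *price* of a station on an open level is
$$\pi_\ell(z,v)=g_\ell(z,v)+\delta_\ell\big(|C_\ell\setminus\{v\}|-k_\ell\big)_+ . \tag{2}$$
The second term is the station's *surcharge*, which is zero on a free level. Let $\Pi(z)$ be the lowest price at $z$ over all stations on open levels, or $\infty$ if no level is open.

---

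**Algorithm 1** Staggered Tolls (ST)

**Input:** Network $G$, facility $s$, integer $k$, profile $\mathbf x$, parameter $\varepsilon$

**Output:** A set of new edges

1: With probability $1/|V|$, choose a uniformly random client $i$, add $(x_i,s)$ if $d(x_i,s)\ge2$, and stop
2: Draw the tolls; if some $t_{\ell,v}\notin[L\tau_\ell,T_\ell]$, return $\varnothing$
3: Compute the claims and the surcharges
4: For each $z\in X$ with $\Pi(z)<d(z,s)$, *select* a station attaining $\Pi(z)$
5: If more than $(1+500\eta)\kappa$ distinct stations are selected, return $\varnothing$
6: Apply Lemma 1 to the selected stations, each with its toll plus its surcharge, and return the resulting edges

---

**Theorem 2.** *For every $\varepsilon\in(0,1]$, Algorithm 1 is truthful, adds at most $(1+\varepsilon)k+O(L^5/\varepsilon^4)$ edges, and has ratio $O(L^2/\varepsilon^2)$ for MAC. It runs in $O(n+|E|L^2)$ time.*

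### B. Counting Stations

We need two concentration bounds. The first says that few stations come close to being the cheapest without being the cheapest somewhere.

Fix $\tau>0$, a finite nonempty set $Z$, reals $a(z,v)$ for $z\in Z$ and $v\in V$, and *outside options* $b(z)\in\mathbb R\cup\{\infty\}$. For independent rate-1 exponentials $W_v$, let
$$g(z,v)=a(z,v)+\tau\ln W_v,\qquad F(z)=\min\{b(z),\min_v g(z,v)\}.$$
Call $v$ a *winner* if $g(z,v)=F(z)$ for some $z\in Z$. Call it *$r$-close* if $g(z,v)\le F(z)+r$ for some $z\in Z$. Ties have probability zero, and we ignore them. In particular, each $z$ yields at most one winner.

**Lemma 3.** *Let $S$ be the set of winners and let $0\le r\le\tau$. With probability at least $1-2e^{-L}$, the number of $r$-close nodes is at most $(1+4r/\tau)|S|+7L$.*

*Proof.* Consider a set $A\subseteq V$ and values $w=(w_v)_{v\in A}$ of its variables. Let $F_{A,w}$ be defined like $F$, but with the minimum restricted to $A$. Call $(A,w)$ *consistent* if every $v\in A$ attains $F_{A,w}(z)$ for some $z$. Define
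$$\theta_v=\max_{z\in Z}\exp\frac{F_{A,w}(z)-a(z,v)}{\tau}\quad(v\notin A),\qquad \Theta=\sum_{v\notin A}\theta_v .$$
Then $S=A$ exactly when $(A,W_A)$ is consistent and $W_v>\theta_v$ for all $v\notin A$. Hence $(S,W_S)$ has density $e^{-\sum_v w_v-\Theta}$ on the consistent pairs.

If the exponentials had rate $1/2$, the density would be $2^{-|A|}e^{-(\sum_v w_v+\Theta)/2}$, which also has total mass 1. Comparing the two densities gives
$$\mathbb E\big[2^{-|S|}e^{\Theta/2}\big]\le1,$$
where $\Theta$ is evaluated at $(S,W_S)$. By Markov's inequality, $\Theta\le2|S|\ln2+2L$ except with probability $e^{-L}$.

Now condition on $(S,W_S)$. The variables $W_v-\theta_v$ for $v\notin S$ are independent rate-1 exponentials. Such a node $v$ is $r$-close exactly when $W_v-\theta_v\le\xi\theta_v$, where
$$\xi=e^{r/\tau}-1\le(e-1)r/\tau.$$
This has probability at most $\xi\theta_v$. The number $Y$ of $r$-close nodes outside $S$ therefore satisfies $\mathbb E[2^Y\mid S,W_S]\le e^{\xi\Theta}$. Thus $Y\ln2\le\xi\Theta+L$ except with probability $e^{-L}$. Combining the two bounds,
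$$Y\le2\xi|S|+\frac{(2\xi+1)L}{\ln2}\le\frac{4r}{\tau}|S|+7L. \qquad\square$$

Fix a profile. Let $S_\ell$ be the set of nodes that minimize $g_\ell(z,\cdot)$ for some $z\in X$, so that $C_\ell\subseteq S_\ell$. The second bound says that almost all of $S_\ell$ is claimed. Its proof is the reason for including the variables $U_{\ell,v}$.

**Lemma 4.** *For each level $\ell$, with probability at least $1-(2|V|+3)e^{-L}$,*
$$|S_\ell\setminus C_\ell|\le60\frac{\delta_\ell}{\tau_\ell}|S_\ell|+76L^2 .$$

*Proof.* We omit the index $\ell$ and note that $\delta\le\tau/3$. Let $g^0(z,v)=g(z,v)-\tau U_v$, so that $g^0\le g\le g^0+\tau/3$. For $z\in X$, define
$$P(z)=\{v:g^0(z,v)\le\min_u g^0(z,u)+\tau/3\},$$
$$Q(z)=\{v:g^0(z,v)\le\min_u g^0(z,u)+\tau\},$$
and let $P=\bigcup_{z\in X}P(z)$. These sets depend only on $W$. The minimizer of $g(z,\cdot)$ lies in $P(z)$, and every node of $P$ is $\tau$-close with respect to $g$.

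Apply Lemma 3 with $r=\tau$ and $b=\infty$, first to $g$ with $Z=X$, conditioning on $U$, and then to $g^0$ with each $Z=\{z\}$. Except with probability $(2|V|+2)e^{-L}$,
$$|P|\le5|S|+7L\qquad\text{and}\qquad |Q(z)|\le12L\ \text{ for all }z\in X. \tag{3}$$

Fix any $W$ that satisfies the second part of (3). For the analysis, mark each node independently with probability $q=1/(24L)$. For a marked $v\in P$, let $X_v$ consist of those $z\in X$ for which $v\in P(z)$ and $v$ is the only marked node of $Q(z)$. Put
$$\mu_v=\max_{z\in X_v}\ \min_{u\in Q(z)\setminus\{v\}}\big(g(z,u)-g(z,v)\big),$$
where $\max\varnothing=-\infty$ and $\min\varnothing=\infty$. Let $Y$ count the marked $v\in P$ with $0\le\mu_v<\delta$.

Given the marks and the variables $U_u$ of the unmarked nodes, $\mu_v$ is a constant minus $\tau U_v$. The events counted by $Y$ are then independent, and each has probability at most $3\delta/\tau$. Averaging over the marks,
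$$\mathbb E[e^Y]\le\big(1+3(e-1)q\delta/\tau\big)^{|P|}\le e^{6q|P|\delta/\tau}. \tag{4}$$

Next, fix $U$ and consider a node $v\in S\setminus C$, which minimizes $g(z_v,\cdot)$ for some $z_v\in X$. With probability at least $q(1-12Lq)=q/2$, it is the only marked node of $Q(z_v)$. In that case $z_v\in X_v$, so $\mu_v\ge0$. Moreover, no $z\in X_v$ claims $v$, so for each such $z$ some $u\ne v$ has $g(z,u)<g(z,v)+\delta$. This node satisfies
$$g^0(z,u)<g^0(z,v)+\tau/3+\delta\le\min_{u'}g^0(z,u')+\tau .$$
Hence $u\in Q(z)$, and so $\mu_v<\delta$. It follows that $\mathbb E[Y\mid U]\ge q|S\setminus C|/2$.

By Jensen's inequality, (4) also bounds $\mathbb E[e^{q|S\setminus C|/2}]$. Markov's inequality now gives
$$|S\setminus C|\le12|P|\delta/\tau+48L^2$$
except with probability $e^{-L}$. The first part of (3) completes the proof. □

### C. Bounding the Number of Edges

The next lemma shows that whenever a level is open or has only just closed, the level two above it is free.

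**Lemma 5.** *Fix a profile. Except with probability $(L+1)(4|V|+7)e^{-L}$, all of the following hold.*

*(a) Every toll $t_{\ell,v}$ lies in $[L\tau_\ell,T_\ell]$.*

*(b) Every level $\ell$ with $\tau_\ell\ge OPT_k/\eta$ is free.*

*(c) If $\ell\le L-2$ and $|C_\ell|\le k_\ell+2K$, then $|S_\ell|\le(1+409\eta)\kappa$ and level $\ell+2$ is free.*

*Proof.* Part (a) holds if $e^{-L}\le W_{\ell,v}\le L$ for all stations. This fails with probability at most $2e^{-L}$ per station.

Suppose that a set $Z\subseteq V$ is independent of the tolls of level $j$, and that every client is within distance $\rho\le\tau_j/2$ of $Z$. By the triangle inequality, every node of $S_j$ is $2\rho$-close for $Z$ with $b=\infty$. Outside the failure event of Lemma 3, we therefore have
$$|S_j|\le(1+8\rho/\tau_j)|Z|+7L. \tag{5}$$

For (b), take an optimal solution. Let $Z$ contain $s$ and, for each new edge, an endpoint that is farthest from $s$ in the augmented network. A client's shortest path reaches $Z$ before it uses any new edge. Thus (5) applies with $|Z|\le k+1$ and $\rho=OPT_k$, and gives
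$$|C_\ell|\le(1+8\eta)\kappa+7L\le k_0\le k_\ell .$$

For (c), Lemma 4 and (1) give
$$|S_\ell|\le k_\ell+2K+\frac{180\eta}{L}|S_\ell|+76K .$$
Since $k_\ell+2K\le2\kappa$ and $\eta\le10^{-3}$, this implies $|S_\ell|\le3\kappa$. Substituting back,
$$|S_\ell|\le k_\ell+618K\le(1+409\eta)\kappa .$$
By (a), every $z\in X$ has $g_\ell(z,z)\le T_\ell$, so $z$ is within distance $T_\ell$ of $S_\ell$. Applying (5) with $j=\ell+2$, $Z=S_\ell$, and $\rho=T_\ell$ gives
$$|C_{\ell+2}|\le\Big(1+\frac{24\eta^2}{L}\Big)|S_\ell|+7L\le k_\ell+619K\le k_{\ell+2}.$$

The failure probabilities add up to at most $(2|V|+(2|V|+3)+4)e^{-L}$ per level. □

Under (a), a node $z$ can use the station located at $z$ itself, so
$$\Pi(z)\le T_j\quad\text{for every }z\in V\text{ and every free level }j. \tag{6}$$

Clients may select stations from several levels. We show that this hardly increases the total number of stations.

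**Lemma 6.** *Fix a profile. Outside an event of probability $4(L+1)(|V|+1)e^{-L}$, properties (a) and (c) imply that at most $(1+500\eta)\kappa$ stations are selected.*

*Proof.* Suppose that some station is selected, and let $\ell$ be the lowest open level. A selected station has toll below $|V|$, so $\ell\le L-2$ by (1). By (c), level $\ell+2$ is free. By (6), we have $\Pi\le T_{\ell+2}<L\tau_{\ell+3}$. Hence only the levels $\ell$, $\ell+1$, and $\ell+2$ contain selected stations.

Write $T=T_\ell$. For each of these three levels $j$, let $\sigma_j=\delta_j(|C_j|-k_j)_+$ if $j$ is open, and $\sigma_j=\infty$ otherwise. Call $g_j(z,v)+\sigma_j$ the *nominal price* of $(j,v)$ at $z$. On an open level, it exceeds the price (2) by an amount in $[0,T]$. This is because $\delta_\ell\le\delta_{\ell+1}\le3\tau_\ell\le T$ and level $\ell+2$ is free.

Let $h_j(z)$ be the lowest nominal price at $z$ on level $j$, and let $h=\min\{h_\ell,h_{\ell+1},h_{\ell+2}\}$. The function $h$ is 1-Lipschitz. A station selected for $z$ has nominal price at most $h(z)+T$ at $z$. With $b_0=\sigma_\ell-T$, we also have
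$$h\le\sigma_\ell+T=b_0+2T. \tag{7}$$

*Stations on level $\ell$.* Suppose that $(\ell,u)$ is selected for $z$. If $u$ is claimed, then $u\in S_\ell$. Otherwise $u$ has the largest surcharge on its level, so it minimizes $g_\ell(z,\cdot)$, and again $u\in S_\ell$. Furthermore, $t_{\ell,u}+d(z,u)+\sigma_\ell\le h(z)+T$, which gives
$$h(u)\ge h(z)-d(z,u)>b_0. \tag{8}$$

*Stations on the two higher levels.* For each open $j\in\{\ell+1,\ell+2\}$, let $j'$ be the other of these two levels. Apply Lemma 3 to the nominal prices of level $j$, with
$$Z=S_\ell,\qquad b(u)=\min\{b_0,h_{j'}(u)\},\qquad r=5T\le15\eta\tau_j .$$
Here $Z$ and $b$ are determined by the other levels. The shift $\sigma_j$ depends on level $j$ only through $|C_j|\in\{0,\dots,|V|\}$. We therefore take a union bound over $\ell$, $j$, and this value, which gives the failure probability in the statement.

Both applications have the same function $F=\min\{b_0,h_{\ell+1},h_{\ell+2}\}$, and $h\le F+2T$ by (7). Suppose that $(j,v)$ is selected for $z$, and choose $u\in S_\ell$ with $d(u,z)\le T$. The nominal price of $(j,v)$ at $u$ is at most
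$$h(z)+2T\le h(u)+3T\le F(u)+5T .$$
Hence $v$ is $r$-close.

Each $u\in S_\ell$ yields at most one winner in the two applications together. By (8), it yields none if $(\ell,u)$ is selected. Thus, if $p$ stations are selected on level $\ell$, the total number selected is at most
$$p+(1+60\eta)(|S_\ell|-p)+14L\le(1+60\eta)(1+409\eta)\kappa+14L\le(1+500\eta)\kappa. \qquad\square$$

Call the tolls *good for $\mathbf x$* if neither failure event of Lemmas 5 and 6 occurs for $\mathbf x$. Since $L\ge14$, the tolls fail to be good with probability at most
$$(L+1)(8|V|+11)e^{-L}\le|V|e^{-L/2}\le(n|V|)^{-9}. \tag{9}$$

### D. Truthfulness and Approximation

**Lemma 7.** *Fix tolls that are good for $\mathbf x$. If the true profile is $\mathbf x$, no client can lower its cost in Lines 2–6 by changing its own report.*

*Proof.* Consider a client at $x$, and use primes for quantities after its misreport. Under truthful reporting, the algorithm reaches Line 6, so by Lemma 1 the client's cost is $\min\{d(x,s),\lceil\Pi(x)\rceil\}$. After the misreport, its cost is at least $\min\{d(x,s),\lceil\Pi'(x)\rceil\}$, whether or not Line 5 returns $\varnothing$. It therefore suffices to show that
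$$\min\{d(x,s),\Pi(x)\}\le\pi'_\ell(x,v) \tag{10}$$
for every $v$ and every level $\ell$ that is open after the misreport.

Let $A$ be the set claimed at level $\ell$ by the other clients. Since $A\subseteq C'_\ell$, we have $|A|\le k_\ell+K+2$ and
$$\pi'_\ell(x,v)\ge g_\ell(x,v)+\delta_\ell\big(|A\setminus\{v\}|-k_\ell\big)_+ . \tag{11}$$
We distinguish three cases according to the truthful profile.

- **Case 1.** Level $\ell$ is open and $C_\ell=A$. The right-hand side of (11) is then $\pi_\ell(x,v)$, so (10) holds.

- **Case 2.** Level $\ell$ is open and $C_\ell=A\cup\{u\}$, where $x$ claims $u\notin A$. Then
$$\pi_\ell(x,u)=g_\ell(x,u)+\delta_\ell(|A|-k_\ell)_+ .$$
If $v=u$, this equals the right-hand side of (11). If $v\ne u$, it is at most that right-hand side, because $g_\ell(x,v)\ge g_\ell(x,u)+\delta_\ell$ and $|A\setminus\{v\}|\ge|A|-1$.

- **Case 3.** Level $\ell$ is closed. Then $|A\setminus\{v\}|\ge|C_\ell|-2>k_\ell+K$, so (11) gives $\pi'_\ell(x,v)\ge\delta_\ell K=T_{\ell+2}$. If $\ell>L-2$, this exceeds $d(x,s)$. Otherwise, $|C_\ell|\le|A|+1\le k_\ell+2K$, so level $\ell+2$ is free by Lemma 5(c). Then $\Pi(x)\le T_{\ell+2}$ by (6).

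Thus (10) holds in every case. □

*Proof of Theorem 2.* By Line 5, the number of edges is at most
$$(1+500\eta)\kappa\le(1+\varepsilon)k+O(L^5/\varepsilon^4).$$

For truthfulness, fix the other reports and consider a client at $x$. If $d(x,s)\le1$, no added edge changes its cost. Otherwise, Line 1 chooses this client with probability $1/(n|V|)$. In that event, its cost is 1 if it reports $x$ and at least 2 if it reports any other node. If Line 1 chooses another client, the report is irrelevant. By Lemma 7 and (9), the expected gain from misreporting in Lines 2–6 is at most $|V|(n|V|)^{-9}$. This is less than the expected loss of at least $1/(n|V|)$ in Line 1.

For the ratio, we may assume $OPT_k\ge1$. Let $\ell$ be the lowest level with $\tau_\ell\ge OPT_k/\eta$. It exists because $\tau_L\ge B|V|$. Since $\beta=1$, we have $\tau_\ell\le B\cdot OPT_k/\eta$. If Line 1 does not stop and the tolls are good, then Lemma 5(b) and (6) bound every cost by
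$$\lceil T_\ell\rceil\le\frac{3L^2}{\eta^2}OPT_k+1 .$$
The remaining outcomes have probability at most $2/|V|$ and MAC below $|V|$. Hence the ratio is at most $3L^2/\eta^2+3$.

For the running time, the claims on a level depend only on the two cheapest stations at each node. These are found by a multi-source run of Dijkstra's algorithm that settles each node for two distinct sources. One further run, with the surcharges included, computes $\Pi$. The total time is $O(n+L|E|\log|V|)$. □

## IV. Trade-offs Between Edges and Cost

### A. Using More Edges

One factor of $L$ in Theorem 2 comes from the gap between consecutive levels. Interleaving several copies of the algorithm reduces this gap.

**Corollary 8.** *For every integer $1\le m\le L$, there is a truthful algorithm that adds $O(m(k+L^5))$ edges and has ratio $O(L^{1+1/m})$ for MAC. In particular, $O((k+L^5)\log L)$ edges give ratio $O(L)$.*

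*Proof.* Set $\varepsilon=1$ and execute Line 1 once. Run Lines 2–5 for each offset $\beta=B^{i/m}$, where $0\le i<m$. A copy that returns $\varnothing$ contributes no stations. Apply Lemma 1 to the union of the stations from all copies.

A client's cost is the minimum of its costs in the $m$ copies. If the tolls of all copies are good, Lemma 7 shows that a misreport lowers none of these costs. The exceptional probability is at most $L(n|V|)^{-9}\le1/(n|V|^2)$, so Line 1 again ensures truthfulness.

Across the copies, consecutive values of $\tau$ differ by the factor $B^{1/m}$. For $OPT_k\ge1$, some level therefore has $OPT_k/\eta\le\tau\le B^{1/m}OPT_k/\eta$. The ratio follows as in Theorem 2. For the last statement, take $m=\lceil\log_2L\rceil$. □

### B. Using No Additional Edges

The optimum can halve only $\log_2|V|$ times as the budget grows. For most budgets, it is therefore harmless to run Algorithm 1 with a slightly smaller value of $k$.

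**Corollary 9.** *For every $\gamma\in(0,1]$, there is a threshold $h_0=O(L^{10}/\gamma^5)$ with the following property. For each budget $b\ge h_0$, there is a truthful algorithm $M_b$ that adds at most $b$ edges. For every profile and every integer $h\ge h_0$, the expected MAC of $M_b$ is $O(L^4/\gamma^2)\cdot OPT_b$ for all but at most $\gamma h$ budgets $b\in[h,2h]$.*

*Proof.* Let $c\ge1$ be the constant in the additive term of Theorem 2. Set $\varepsilon=\gamma/(6\log_2|V|)$ and $h_0=cL^5/\varepsilon^5$. Let $M_b$ be Algorithm 1 with $k=\lfloor(1-2\varepsilon)b\rfloor$. It adds at most $(1-\varepsilon)b+\varepsilon h_0\le b$ edges.

Let $\Delta=\lfloor6\varepsilon h\rfloor\le h$. For $b\in[h,2h]$, we have $b-k\le4\varepsilon h+1\le\Delta$. The claimed cost bound therefore holds unless $OPT_{b-\Delta}>2\,OPT_b$. Each residue class modulo $\Delta$ contains at most $\log_2|V|$ such budgets, so there are at most $\Delta\log_2|V|\le\gamma h$ in total. □

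### C. Limits of Additional Edges

For comparison with Corollary 8, we record an elementary lower bound. It uses the standard fact that clients at the same node cannot gain by misreporting together [13].

**Proposition 10.** *For all integers $b\ge k\ge1$, there is a tree with $n=(8b)^k$ clients and at most $2n$ nodes on which every truthful algorithm that adds at most $b$ edges has ratio at least $k/4$ for MAC. Hence, for any constant $c\ge 0$, truthful algorithms that add at most $kL^c$ edges have worst-case ratio $\Omega(L/\log L)$.*

*Proof.* Take the complete $8b$-ary tree of depth $k$ rooted at $v_0=s$, and start with all clients at $s$. In round $j=0,\dots,k-1$, move the clients at $v_j$ one at a time to its children, dividing them equally. By truthfulness, no move decreases the expected distance from $v_j$ to $s$.

In every outcome, at most $2b$ of the child subtrees of $v_j$ contain an endpoint of a new edge. Their roots are at most one step closer to $s$ than $v_j$ is, and all other children are one step farther. Thus some child $v_{j+1}$ has expected distance at least $1/2$ more than $v_j$.

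After $k$ rounds, the client at $v_k$ has expected cost at least $k/2$. Every client is at a child of one of $v_0,\dots,v_{k-1}$, so $OPT_k\le2$. This proves the first statement.

For the second, take $b=\lceil k^{2c+1}\rceil$. Then $L=\Theta(k\log k)$, and $kL^c\le b$ for large $k$. □

## V. Conclusions

We gave a near-linear-time algorithm for strategic FAIPs that is truthful in expectation and approximates MAC within a polylogarithmic factor on every connected, undirected, unweighted network. It adds at most $(1+\varepsilon)k+O(L^5/\varepsilon^4)$ edges.

We did not obtain a polylogarithmic ratio with exactly $k$ edges for every $k$, and we leave this question open. The additive term is large and dominates for small budgets, so reducing it would matter in practice. It would also be interesting to remove the randomization, or to obtain similar bounds when every new edge must be incident to the facility.
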